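# Global controllability of non-resonant nonlinear piezoelectric beams by a single transverse tip force

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonlinear Euler–Bernoulli models of a piezoelectric cantilever, with rotational inertia, come with three controllers in the electrostatic case and four in the fully dynamic case. In this paper the electrodes are short-circuited and only the transverse force at the tip is kept. In the linearized models this force has no effect on stretching or charge. We prove that it nevertheless controls the whole nonlinear beam, for data of any size.

We assume that the slow longitudinal wave speed is neither one half nor one third of the flexural speed, that the fast speed of the fully dynamic model exceeds three times the flexural speed, and that the length avoids a discrete set. Then a smooth force steers any finite-energy state arbitrarily close to any other. Any two states whose stretching and charge have one more derivative, and satisfy the boundary conditions, are joined exactly in large time by an $H^{-1}$ force. These are precisely the states that can be brought to rest.

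## 1. Introduction

A piezoelectric cantilever is a thin elastic beam, clamped at one end, with electrodes on its top and bottom faces. It stores energy in bending, in stretching and, when magnetic effects are retained, in electromagnetic waves guided between the electrodes. A basic design question is how many actuators are needed to control all of these motions.

In the linear theory bending is decoupled from the other fields, so one actuator of the usual kind cannot suffice. With magnetic effects, even the two remaining fields resist a single input. Morris and Özer [13] showed that for almost all parameters the voltage-actuated system is not exactly observable, hence not exactly controllable, in the energy space. For the elastic beam with von Kármán strain, boundary stabilization and controllability were studied by Lagnese and Leugering [11] and Lagnese [10]. There too the stretching equation has its own actuator.

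Özer [15] derived nonlinear piezoelectric beam models, both electrostatic and fully dynamic. He listed the local controllability of the electrostatic system, with its three inputs, as an open problem. In his simulations with zero voltage, the bending controllers leave the stretching uncontrolled. To our knowledge, no controllability theorem has been published for his fully dynamic nonlinear model.

We show that, under the non-resonance conditions of Section 2, both of his single-layer Euler–Bernoulli (E-B) models are globally controllable in large time by the transverse tip force alone. Controllability is approximate in the energy space. It is exact in a dense subspace that cannot be enlarged.

There are two difficulties. First, the linearization at rest misses infinitely many directions. The closest result we know is that of Zhang [16], who proved local controllability of two cubically coupled wave equations by a distributed control. Here the control is one scalar function of time.

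Second, global results for semilinear waves usually begin by damping the system, which requires unique continuation; see [8]. We know of no such property for one tip damper. We use instead a fast oscillating force. It creates two travelling bending waves and, through the rotational inertia, a third wave with no spatial oscillation. Where the three cross, they exert a slow force of either sign near any chosen point of the beam. This rules out a state of least energy among those that cannot be controlled.

Several of the tools are borrowed. Fast oscillating controls are used as by Agrachev and Sarychev [2], and the three-wave interaction is a resonance in the sense of nonlinear geometric optics [7]. The least-energy argument follows the pattern of Kenig and Merle [9]. The local step combines Coron's return and power series methods [4], regular zeros of quadratic maps [1], a flatness parametrization (see [12]), and a hidden smoothing effect in the spirit of Beauchard and Laurent [3]. Joining a global approximate result to a local exact one by time reversal is standard; [14] is a recent instance in which the linearization is controllable.

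Section 2 states the models and the results. Section 3 treats the linear bending equation, well-posedness and smoothing. Section 4 computes the effect of fast oscillating forces. Sections 5 and 6 prove approximate and exact controllability.

## 2. Fully dynamic and electrostatic single layer beams

Let $v$ and $w$ be the longitudinal and transverse displacements, $p$ the total charge, and $e=v_x+\frac12w_x^2$. With the voltage, axial force and moment set to zero, the fully dynamic (E-B) model of [15] is

$$
\begin{cases}
\rho\ddot v=(\alpha_1e-\gamma\beta p_x)_x,\qquad \mu\ddot p=(\beta p_x-\gamma\beta e)_x,\\
\rho\ddot w-\frac{\rho h^2}{12}\ddot w_{xx}+\frac{\alpha_1h^2}{12}w_{xxxx}=\big((\alpha_1e-\gamma\beta p_x)w_x\big)_x,\\
[v,p,w,w_x](0)=0,\qquad [e,p_x,w_{xx}](L)=0,\\
\frac{h^3}{12}[\rho\ddot w_x-\alpha_1w_{xxx}](L)=g(t).
\end{cases}\tag{1}
$$

The constants are positive and $\alpha_1=\alpha_{11}+\gamma^2\beta$ with $\alpha_{11}>0$. The electrostatic model is the case $\mu=0$, in which $p_x=\gamma e$.

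### 2.1 State-space form

Choose units with $h^2/12=\alpha_1/\rho=1$, and absorb a constant into $g$. The high-frequency flexural speed is then $1$, and $L$ is $\sqrt{12}$ times the ratio of length to thickness. The first line of (1) becomes $\ddot{\mathbf v}=\mathsf C(\mathbf v_x+\frac12w_x^2\mathbf e_1)_x$ in $\mathbb R^n$, with the data of Table 1.

| | Electrostatic ($n=1$) | Fully dynamic ($n=2$) |
|---|---|---|
| $\mathbf v$ | $v$ | $(v,\sqrt{\mu/\rho}\,p)^{\rm T}$ |
| $\mathsf C$ | $\alpha_{11}/\alpha_1$ | $\mathsf C_{11}=1,\ \mathsf C_{22}=\beta/\mu,\ \mathsf C_{12}=\mathsf C_{21}=-\gamma\beta/\sqrt{\rho\mu}$ |
| Speeds | $0<c_1<1$ | $0<c_1<1<c_2$ |

*Table 1. The two models. The numbers $c_j^2$ are the eigenvalues of $\mathsf C$.*

Let $\mathbf f_j$ be orthonormal eigenvectors of $\mathsf C$, and put

$$\theta=w_x,\qquad \sigma_j=c_j\mathbf f_j\cdot(\mathbf v_x+\tfrac12\theta^2\mathbf e_1),\qquad \nu_j=\mathbf f_j\cdot\dot{\mathbf v},\qquad b_j=c_j\mathbf f_j\cdot\mathbf e_1\ne0 .$$

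The axial force is $N=\sum_jb_j\sigma_j$. Define $M\theta=\theta+\int_x^L\int_0^y\theta$. This operator is bounded and self-adjoint on $L^2(0,L)$, and $M\ge I$. Integrating the $w$-equation over $(x,L)$ gives

$$
\begin{cases}
M\ddot\theta-\theta_{xx}+N\theta=g(t), & \theta(0)=\theta_x(L)=0,\\
\dot\sigma_j=c_j\partial_x\nu_j+b_j\theta\dot\theta,\quad \dot\nu_j=c_j\partial_x\sigma_j, & \nu_j(0)=\sigma_j(L)=0 .
\end{cases}\tag{2}
$$

Let $Y=(\sigma_j,\nu_j)_j\in\mathrm H_s=L^2(0,L)^{2n}$. Let $\mathcal A$ be the linear part of the second line of (2), and let $\mathcal Br=(b_jr,0)_j$, so that $N=\mathcal B^*Y$. The operator $\mathcal A$ is skew-adjoint with compact inverse. We write

$$\mathcal D={\rm Dom}(\mathcal A),\qquad \|Y\|_{\mathcal D}=\|\mathcal AY\|,\qquad \|Y\|_{-1}=\|\mathcal A^{-1}Y\|,\qquad N_Y(\cdot,t)=\mathcal B^*e^{t\mathcal A}Y .$$

The components of $e^{t\mathcal A}Y$ have the form $\varphi_j(t+x/c_j)\pm\varphi_j(t-x/c_j)$, where $\varphi_j(t+T_j)=-\varphi_j(t)$ and $T_j=2L/c_j$.

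We take $g=\dot u$, where the impulse $u\in L^2(0,T)$ is extended by zero. The function $\chi=\cosh x/\cosh L$ satisfies $M\chi=1$. With $\xi=\dot\theta-u\chi$, system (2) becomes

$$\dot\theta=\xi+u\chi,\qquad M\dot\xi=\theta_{xx}-N\theta,\qquad \dot Y=\mathcal AY+\mathcal B(\theta\dot\theta).\tag{3}$$

Before and after the control acts, $\xi=\dot\theta$. The bending state $Z=(\theta,\xi)$ lies in $\mathrm H_b=H^1_L\times L^2$, where $H^1_L=\{\theta\in H^1:\theta(0)=0\}$ and $\|Z\|^2=\|\theta_x\|^2+\langle M\xi,\xi\rangle$. The full state is $z=(Z,Y)$, with energy $\frac12\|z\|^2$. Set

$$\mathrm H=\mathrm H_b\times\mathrm H_s,\qquad \mathrm X=\mathrm H_b\times\mathcal D .$$

The change of variables identifies $\mathrm H$ homeomorphically with the natural energy space of (1). A state lies in $\mathrm X$ when, in addition, $v,p\in H^2$, $\dot v,\dot p\in H^1_L$ and $e(L)=p_x(L)=0$. The conditions on $p$ are omitted if $n=1$.

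### 2.2 Controllability results

We assume throughout that

$$c_1\notin\{\tfrac13,\tfrac12\},\qquad\text{and}\qquad c_2>3\ \text{ if }n=2.\tag{A}$$

**Theorem 2.1.** *Assume (A). There is a set $\Sigma\subset(0,\infty)$, depending only on the speeds and finite in every bounded interval, such that the following hold for $L\notin\Sigma$.*

1. *For every $R>0$ there is $T_R$ with this property. If $T\ge T_R$ and $\|z_0\|_{\mathrm X},\|z_1\|_{\mathrm X}\le R$, some $u\in L^2(0,T)$ steers $z_0$ exactly to $z_1$.*
2. *No control joins a state of $\mathrm X$ to a state of $\mathrm H\setminus\mathrm X$, in either direction.*
3. *For all $z_0,z_1\in\mathrm H$ and $\delta>0$ there are $T>0$ and $g\in C_c^\infty(0,T)$ such that the solution starting at $z_0$ satisfies $\|z(T)-z_1\|<\delta$.*

**Theorem 2.2.** *Assume (A) and $L\notin\Sigma$. There are $T_*,C>0$ such that every sufficiently small $(Z_0,Y_0)\in\mathrm X$ is steered to rest in time $T_*$ with*
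$$\|u\|_{L^2}\le C\big(\|Z_0\|+\|Y_0\|_{\mathcal D}^{1/2}\big).$$
*The exponent $1/2$ cannot be increased.*

**Remark 2.1.** The set $\Sigma=\Sigma_1\cup\Sigma_2$ is given by explicit equations in Sections 3.1 and 4. The condition $c_2>3$ holds whenever $\beta/\mu\ge9\alpha_1/\rho$, which is amply true for real materials. The ratio $c_2/c_1$ may be irrational or a quotient of odd integers. In the latter case the linear model has modes that no voltage can reach.

## 3. Linear bending equation and well-posedness

Let $\Omega_T=(0,L)\times(0,T)$. For $f\in L^2(\Omega_T)$ consider

$$\dot\theta=\xi+u\chi,\qquad M\dot\xi=\theta_{xx}+f,\qquad Z(0)=Z_0,\tag{4}$$

with the boundary conditions of (2). The size of the data is denoted by $[\![\theta]\!]=\|Z_0\|+\|u\|_{L^2}+\|f\|_{L^2}$.

### 3.1 Eigenfrequencies

For $\tau>0$ define $\kappa,\varrho>0$ by $\kappa^2-\varrho^2=\kappa^2\varrho^2=\tau^2$. Then $\kappa=\tau+O(\tau^{-1})$ and $\varrho=1+O(\tau^{-2})$ as $\tau\to\infty$. The function

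$$y=\frac{\cosh\varrho x-\cos\kappa x}{\kappa^2+\varrho^2}$$

solves $y''''+\tau^2y''-\tau^2y=0$ with Cauchy data $(0,0,1,0)$. It therefore extends to an even entire function of $\tau$, of exponential type uniformly in $x$. The solutions clamped at $0$ are spanned by $y$ and $\int_0^xy$. Put

$$U(x,\tau)=2\tau^2\big[y'(L)y'(x)-y''(L)y(x)\big],\qquad \Delta(\tau)=\big[y''(y''+\tau^2y)-y'(y'''+\tau^2y')\big](L).$$

Then

$$-\tau^2MU-U''=2\tau^2\Delta,\qquad U(0)=U'(L)=0.\tag{5}$$

Indeed, the left side has zero $x$-derivative, and it can be evaluated at $L$.

The function $\Delta$ is the determinant of the two free-end conditions, so its positive zeros are the eigenfrequencies. Explicitly,

$$(\kappa^2+\varrho^2)^2\Delta=2\kappa^2\varrho^2+(\kappa^4+\varrho^4)\cos\kappa L\cosh\varrho L-\kappa\varrho\tau^2\sin\kappa L\sinh\varrho L .$$

Hence $\Delta-\cosh L\cos\tau L$ and its derivative are $O(\tau^{-1})$. Expanding $U$ gives, for real $\tau$,

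$$U=\sum_{s=0,\pm1}e^{is\tau x}U_s,\qquad |\partial_x^k(U_s-U_s^0)|\le\frac C{1+|\tau|}\quad(k\le2),\tag{6}$$

where $U^0_{\pm1}=e^{\mp i\tau L}$ and $U_0^0=-2\cos\tau L\cosh x$. Define

$$\Sigma_1=\{\zeta\coth\zeta:\ \zeta>0,\ 1+\cosh\zeta\,\cos(\zeta\cosh\zeta)=0\}.$$

This set is finite in every bounded interval. From now on $L\notin\Sigma_1$.

**Lemma 3.1.** *Problem (4) has a unique solution $Z\in C([0,T];\mathrm H_b)$, of norm at most $C_T[\![\theta]\!]$. If $Z_0=0$, $f=0$ and $T\ge T_0:=3L$, the map $u\mapsto Z(T)$ is onto $\mathrm H_b$.*

*Proof.* Let $\phi_k$ be an $M$-orthonormal basis with $-\phi_k''=\omega_k^2M\phi_k$, and let $d_k=\int_0^L\phi_k$. In the coordinates $z_k=\omega_k\theta_k+i\xi_k$, problem (4) reads

$$\dot z_k=-i\omega_kz_k+\omega_kd_ku+i\langle f,\phi_k\rangle .$$

Suppose an eigenfunction $\phi$ has integral zero. The conditions at $L$ make $\int_0^x\phi$ a multiple of $\kappa\sin\kappa(L-x)+\varrho\sinh\varrho(L-x)$. With $\zeta=\varrho L$, the conditions at $0$ give

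$$\kappa\sin\kappa L=-\varrho\sinh\zeta,\qquad \kappa^2\cos\kappa L=-\varrho^2\cosh\zeta .$$

From $\sin^2+\cos^2=1$ we get $\kappa=\varrho\cosh\zeta$. Thus $\kappa=\sinh\zeta$, $\varrho=\tanh\zeta$ and $L\in\Sigma_1$, which is excluded. So all $d_k\neq0$, and all eigenvalues are simple.

By the asymptotics of $\Delta$, $\omega_{k+1}-\omega_k\to\pi/L$ and $\cos\omega_kL\to0$. By (6), the $\phi_k$ are uniformly bounded and $|\phi_k'(0)|\asymp\omega_k$ for large $k$. Since

$$\omega_k^2d_k=-\int_0^L\chi\phi_k''=\chi(0)\phi_k'(0)+O(1),$$

we have $|\omega_kd_k|\asymp1$.

Both claims now follow from the Ingham–Haraux theorem [6], applied to the numbers $\pm\omega_k$. It states that, for distinct real frequencies $\lambda_k$ with asymptotic gap $\pi/L$ and for $T>2L$, the map $u\mapsto(\int_0^Tue^{i\lambda_kt}dt)_k$ is bounded from $L^2(0,T)$ onto $\ell^2$. ∎

### 3.2 Motions from rest to rest

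For a compactly supported $P(t)=\int\hat Pe^{i\tau t}d\tau$ in $H^1(\mathbb R)$, put

$$\Theta[P]=\int U\hat Pe^{i\tau t}d\tau,\qquad u[P]=-2i\int\tau\Delta\hat Pe^{i\tau t}d\tau\in L^2 .$$

By (5), $\Theta[P]$ solves (4) with control $u[P]$ and $f=0$. By the Paley–Wiener theorem there is $L_*\ge L$ such that both functions vanish at times farther than $L_*$ from $\operatorname{supp}P$. We call $\Theta[P]$ a *loop*, and a *smooth loop* if $P$ is smooth.

Formula (6) splits a loop as $\sum_s\Theta_s[P]$. The leading parts are

$$\Theta^0_{\pm1}[P]=P\big(t\mp(L-x)\big),\qquad \Theta_0^0[P]=-\cosh x\,\big[P(t+L)+P(t-L)\big].\tag{7}$$

### 3.3 The nonlinear system

**Proposition 3.2.** *For $z_0\in\mathrm H$ and $u\in L^2(0,T)$, system (3) has a unique solution in $C([0,T];\mathrm H)$. The solution map is smooth, and it and its derivatives are bounded on bounded sets. If $(z_0,u)$ converges weakly, then $z(t)$ converges weakly for each $t$ and $\theta$ converges uniformly, to the solution with the limiting data. The free flow $S_t$ conserves energy.*

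*Proof.* Since $H^1\subset L^\infty$, the terms $N\theta$ and $\theta(\xi+u\chi)$ are continuous polynomial maps from $C([0,T];\mathrm H)\times L^2$ to $L^2(\Omega_T)$. Lemma 3.1 and the contraction principle give local existence, uniqueness and smoothness.

Let $Z^0=(\theta^0,\xi^0)$ solve (4) with control $u$ and $Z_0=0$, $f=0$. Then $E=\frac12(\|Z-Z^0\|^2+\|Y\|^2)$ satisfies

$$\dot E=\int_0^LN\theta\dot\theta^0\,dx\le C(1+E)\|\dot\theta^0\|_{L^2(0,L)},$$

with $C$ depending on $T$ and $\|u\|$. Gronwall's lemma gives global existence and the bounds. For $u=0$ this identity is conservation of energy.

Finally, a bounded sequence in $C([0,T];H^1)\cap H^1(0,T;L^2)$ is precompact in $C(\overline\Omega_T)$. Both nonlinear terms therefore pass to weak limits. ∎

System (3) is invariant under time reversal, with the signs of $\xi$, $\nu_j$ and $u$ changed.

For solutions $\theta,\psi$ of (4) define

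$$\mathcal Q_t(\theta,\psi)=\int_0^te^{-t'\mathcal A}\mathcal B(\theta\dot\psi)\,dt' .$$

Solutions of (3) satisfy

$$Y(t)=e^{t\mathcal A}\big(Y_0+\mathcal Q_t(\theta,\theta)\big).\tag{8}$$

Let $X_s=\partial_x-s\partial_t$. For $s\in\{0,\pm1\}$, let $\mathcal L_s$ be the space of functions $r$ on $\Omega_T$ such that $X_sr\in L^2(\Omega_T)$ and $|r(x,t)|\le m(t+sx)$ for some $m\in L^2(\mathbb R)$. Its norm is $\|X_sr\|+\inf\|m\|$.

**Lemma 3.3.** *Let $t\le T$. If $\phi$ is any component of the wave $e^{t'\mathcal A}\Phi$, with $\Phi\in\mathrm H_s$, then*
$$\Big|\iint_{\Omega_t}r\phi\Big|\le C_T\|r\|_{\mathcal L_s}\|\Phi\|_{-1}.\tag{9}$$
*Moreover $\mathcal Q_t(\theta,\psi)\in\mathcal D$, and*
$$\|\mathcal Q_t(\theta,\psi)\|_{\mathcal D}\le C_T[\![\theta]\!][\![\psi]\!].\tag{10}$$

*Proof.* The function $\phi$ is a combination of terms $\varphi'(t'\pm x/c_j)$, where the local $L^2$ norm of $\varphi$ is at most $C\|\Phi\|_{-1}$. As $c_j\ne1$, each term is a constant multiple of $X_s[\varphi(t'\pm x/c_j)]$. Integrate by parts along the lines $t'+sx={\rm const}$. The interior term is bounded using $\|X_sr\|$, and the boundary terms using $\|m\|$. This proves (9).

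For (10), let $w=\int_0^x\theta$ and

$$R_{\pm1}=\tfrac12\big(M\xi\pm(\theta_x-w)\big),\qquad R_0=u-\int_x^L\dot w .$$

Then $X_{\pm1}R_{\pm1}=\mp\frac12(\theta+f)$ and $X_0R_0=\dot w$. We have $R_{\pm1}\in C([0,T];L^2)$, and every line $t\pm x={\rm const}$ in $\Omega_T$ meets one of the levels $t=0,L,2L,\dots,T$. Also $R_0(L,\cdot)=u$. Integration along lines thus gives $\|R_s\|_{\mathcal L_s}\le C[\![\theta]\!]$. Furthermore,

$$\dot\theta=\sum_sR_s,\qquad X_s\theta=w+\sum_{s'\ne s}(s'-s)R_{s'} .$$

Let $\tilde R_s$ be the same quantities for $\psi$. If $s\neq s'$, a product $m(t+sx)\tilde m(t+s'x)$ has $L^2$ norm at most $C\|m\|\|\tilde m\|$. It follows that

$$X_s(\theta\tilde R_s)=\theta X_s\tilde R_s+\tilde R_sX_s\theta\in L^2,\qquad \|\theta\tilde R_s\|_{\mathcal L_s}\le C[\![\theta]\!][\![\psi]\!].$$

By (9), $|\langle\mathcal Q_t(\theta,\psi),\Phi\rangle|\le C[\![\theta]\!][\![\psi]\!]\|\Phi\|_{-1}$. Since $\mathcal A$ is skew-adjoint, this is (10). ∎

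Formulas (8) and (10) prove part 2 of Theorem 2.1.

## 4. Fast oscillating tip forces

Let $A,B\in C_c^\infty(L_*,T-L_*)$, and put $A_s=\Theta_s^0[A]$ and $B_s=\Theta_s^0[B]$. Call the pair $(A,B)$ *admissible* if $A_sB_s=0$ for $s=0,\pm1$. Define

$$\Gamma_s=\sum_j\frac{b_j^2}{1-c_j^2s^2},\qquad a_s=\tfrac12(A_s^2+B_s^2),$$

$$a=\sum_{s=0,\pm1}a_s,\qquad W=\sum_{s=0,\pm1}\Gamma_sa_s,\qquad F=\tfrac14(\Gamma_0+2\Gamma_1)A_1A_{-1}B_0 .$$

By (A),

$$\Gamma_0+2\Gamma_1=\sum_jb_j^2\,\frac{3-c_j^2}{1-c_j^2}>0.\tag{11}$$

The averaged system, with the boundary conditions of (2), is

$$M\ddot\theta-\theta_{xx}+N\theta=-\varepsilon^2W\theta-\varepsilon^3F,\qquad \dot Y=\mathcal AY+\mathcal B\big(\theta\dot\theta+\tfrac{\varepsilon^2}2\dot a\big).\tag{12}$$

**Lemma 4.1.** *Let $z_0\in\mathrm H$, let $(A,B)$ be admissible, and put*
$$P_\lambda=A\cos\lambda t+B\cos2\lambda t,\qquad\lambda\in(2\pi/L)\mathbb N .$$
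*Let $z_\lambda$ solve (3) with control $\varepsilon u[P_\lambda]$. For small $|\varepsilon|$, as $\lambda\to\infty$, $z_\lambda(T)$ converges weakly to the state at time $T$ of the solution of (12) starting at $z_0$. If $Z_0=0$, then $\|Y_\lambda(T)-e^{T\mathcal A}Y_0\|\le C\varepsilon^2$, with $C$ independent of $\lambda$ and $\varepsilon$.*

*Proof.* **Step 1: splitting.** We omit the index $\lambda$. Put

$$\vartheta_s=\Theta_s^0[P_\lambda]=A_s\cos\lambda(t+sx)+B_s\cos2\lambda(t+sx),\qquad\vartheta=\sum_s\vartheta_s .$$

The transform $\hat P_\lambda$ is bounded in $L^1$, and its mass moves to infinity. By (6), $\Theta[P_\lambda]-\vartheta$ tends to zero uniformly, and its first derivatives are uniformly bounded. Write

$$\theta=\varepsilon\Theta[P_\lambda]+\tilde\theta=\varepsilon\vartheta+\eta .$$

Then $\tilde Z=(\tilde\theta,\partial_t\tilde\theta)$ solves (4) with $u=0$ and $f=-N\theta$. With $\ell(t)=|\varepsilon|+\|\tilde Z(t)\|$, we have $\|\eta\|_{H^1}+\|\dot\eta\|_{L^2}\le C\ell$ at each time.

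**Step 2: correctors.** The longitudinal source is $\mathcal B\dot q$, where

$$q=\tfrac12\theta^2=\tfrac12\eta^2+\varepsilon\sum_s\vartheta_s\eta+\tfrac{\varepsilon^2}2\vartheta^2 .$$

The last term is a finite sum of terms $\varepsilon^2\varphi(x,t)e^{i\lambda(mt+kx)}$ with $\varphi$ smooth. Those with $m=0$ have time derivative $O(\varepsilon^2)$. Assign the slope $s=k/m$ to each of the others, and the slope $s$ to $\varepsilon\vartheta_s\eta$. All slopes satisfy

$$|s|\in\{0,\tfrac13,\tfrac12,\tfrac23,1,2,3\},$$

so $c_j|s|\neq1$ by (A). A term $r$ of slope $s$ obeys $\|r\|_{L^\infty}+\|X_sr\|_{L^2}\le C|\varepsilon|\ell$ at each time. Direct substitution shows that

$$(\sigma_j,\nu_j)=\frac{b_j}{1-c_j^2s^2}\,(r,\ c_jsr)\tag{13}$$

solves the longitudinal differential equations with source $b_j\dot r$, up to constant multiples of $X_sr$. Let $Y^c$ be the sum of these correctors, and write $Y=Y^c+\tilde Y$ and $N=N^c+\tilde N$. At $t=0$ and $t=T$ we have $(\tilde Z,\tilde Y)=z$.

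**Step 3: uniform bounds.** The pair $(\tilde Z,\tilde Y)$ solves the uncontrolled system (2) with three additional inputs:

- a bending source of $L^2$ norm at most $C|\varepsilon|(\|\tilde Y\|+\ell^2)$;
- a longitudinal source of $L^2$ norm at most $C|\varepsilon|\ell$;
- boundary values $\tilde\nu_j(0)$ and $\tilde\sigma_j(L)$ of size at most $C|\varepsilon|\ell$.

By d'Alembert's formula, boundary data in $L^2(0,T)$ act boundedly into $C([0,T];\mathrm H_s)$. So, as long as $(\tilde Z,\tilde Y)$ stays within distance $1$ of $S_tz_0$, Gronwall's lemma bounds this distance by $C|\varepsilon|$. For small $|\varepsilon|$ the bound holds on all of $[0,T]$, uniformly in $\lambda$.

If $Z_0=0$, then $S_tz_0$ has no bending, so $\ell\le C|\varepsilon|$. All longitudinal inputs, including $\tilde\theta\,\partial_t\tilde\theta$, are then $O(\varepsilon^2)$. This proves the last claim of the lemma.

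**Step 4: the limit.** Along a subsequence, $\eta\to\bar\theta$ uniformly and $\tilde Y\rightharpoonup\bar Y$ in $L^2(\Omega_T)$. Then $Y^c\rightharpoonup0$ and $q\rightharpoonup\frac12(\bar\theta^2+\varepsilon^2a)$. For $\Phi\in\mathcal D$,

$$\langle Y(t),e^{t\mathcal A}\Phi\rangle=\langle Y_0,\Phi\rangle+\Big[\int_0^LqN_\Phi\,dx\Big]_0^t-\iint_{\Omega_t}q\,\dot N_\Phi .$$

We pass to the limit weakly in $t$, and also at $t=T$, where $\vartheta=0$. This gives the second equation of (12) and the weak convergence of $Y(T)$.

It remains to find the limit of $N\theta=(\tilde N+N^c)(\eta+\varepsilon\vartheta)$. Clearly $\tilde N\eta\rightharpoonup\bar N\bar\theta$ and $N^c\eta\rightharpoonup0$. The derivatives $(\partial_t\mp c_j\partial_x)(\tilde\sigma_j\pm\tilde\nu_j)$ are bounded in $L^2$, and no phase of $\vartheta$ is constant in these directions. An integration by parts gives $\tilde N\vartheta\rightharpoonup0$.

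In $N^c\vartheta$, a term of slope $s$ contributes to the limit only against $\vartheta_s$. Hence, by (13),

$$\varepsilon N^c\vartheta\rightharpoonup\varepsilon^2W\bar\theta+\varepsilon^3\sum_s\Gamma_s\lim\tfrac12\vartheta^2\vartheta_s .$$

Three phases $m_i(t+s_ix)$ cancel only if, up to order, $(m_1,m_2,m_3)=\pm(1,1,-2)$ and $s_1+s_2=2s_3$. If the slopes are equal, the amplitude is a multiple of $A_s^2B_s=0$. Otherwise $\{s_1,s_2\}=\{1,-1\}$ and $s_3=0$. So each of the three weak limits equals $\frac14A_1A_{-1}B_0$, and we obtain the first equation of (12).

Solutions of (12) are unique, so the whole sequence converges. ∎

The next lemma shows that the terms $\dot a$ detect every longitudinal wave.

**Lemma 4.2.** *There is a set $\Sigma_2$, finite in every bounded interval, with the following property. Let $L\notin\Sigma_2$, $\Phi\in\mathrm H_s$ and $t_1\in\mathbb R$. Suppose that*
$$\iint N_\Phi\,\dot a\le0,\qquad a=\tfrac12\sum_sA_s^2,$$
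*for every $A\in C_c^\infty(t_1,\infty)$. Then $\Phi=0$. The set $\Sigma_2$ is empty unless $n=2$ and $c_2/c_1$ is a quotient of odd integers.*

*Proof.* Fix any $A\in C_c^\infty(\mathbb R)$ and translate it in time. As a function of the translation, the integral is almost periodic, has mean zero, and is eventually nonpositive. It therefore vanishes identically.

The component of $N_\Phi$ at a frequency $\omega>0$ is $\mathsf n(x)e^{i\omega t}$, where

$$\mathsf n=\sum_jr_j\cos k_jx,\qquad k_j=\omega/c_j,\qquad r_j\cos k_jL=0 .$$

It suffices to show that all $r_j$ vanish. Put

$$I_0=\int_0^L\mathsf n\cosh^2x\,dx,\qquad I_1=\int_0^L\mathsf n\cos\omega(L-x)\,dx .$$

By (7),

$$0=\iint\mathsf ne^{i\omega t}a=(I_1+I_0\cos\omega L)\int e^{i\omega t}A^2dt+I_0\int e^{i\omega t}A(t+L)A(t-L)\,dt .$$

Taking for $A$ first one narrow bump, and then two bumps $2L$ apart, gives $I_0=I_1=0$. With $s_j=\sin k_jL$, integration gives

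$$2I_0=\sum_j\frac{r_js_j}{k_j}G_j,\qquad I_1=\sum_j\frac{r_js_j}{k_j}K_j,$$

$$G_j=1+\frac{k_j^2\cosh2L}{k_j^2+4},\qquad K_j=\frac{1-c_js_j\sin\omega L}{1-c_j^2}.$$

Since $G_j>0$, we are done unless $\cos k_1L=\cos k_2L=0$, which forces $c_2/c_1$ to be a quotient of odd integers. In that case we are done unless $K_1G_2=K_2G_1$. Let $\Sigma_2$ be the set of lengths for which these three equations have a common solution $\omega>0$.

The first two equations confine $\omega L$ to an arithmetic progression independent of $L$. Fix one of its values. Then $K_1G_2-K_2G_1$ is analytic in $L>0$, with $K_1>\frac12$ and $K_2<\frac14$. If $k_2\ge2$, then $G_1\le2G_2$, so this function is positive. That covers all lengths up to $(\omega L)/(2c_2)$. Hence finitely many values of $\omega L$ matter in a bounded range of lengths, and each contributes finitely many zeros. ∎

From now on $L\notin\Sigma=\Sigma_1\cup\Sigma_2$.

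## 5. Global approximate controllability to rest

### 5.1 Removing weakly small bending

For $Y\in\mathrm H_s$, let $\Lambda_Y:L^2(0,T_0)\to\mathrm H_b$ be the map $u\mapsto Z(T_0)$ for (4) with $Z_0=0$ and $f=-N_Y\theta$. For $\|Y\|,\|Y'\|\le R$,

$$\|\Lambda_Y-\Lambda_{Y'}\|\le C_R\|Y-Y'\|_{-1}.\tag{14}$$

To see this, take the state produced at time $t$ by the source $N_{Y-Y'}\theta$, and pair it with the state of a free solution $\psi$ of (4). The pairing equals $\langle Y-Y',\mathcal Q_t(\theta,\psi)\rangle$. By (10), that state has norm at most $C[\![\theta]\!]\|Y-Y'\|_{-1}$. Gronwall's lemma then gives (14).

By Lemma 3.1, $\Lambda_0$ has a bounded right inverse $\Lambda_0^+$. Define

$$\mathcal O=\Big\{Y\in\mathrm H_s:\ \sup_{t\in\mathbb R,\ 0\le s\le1}\|\Lambda_{se^{t\mathcal A}Y}-\Lambda_0\|\,\|\Lambda_0^+\|<\tfrac12\Big\}.$$

This set is star-shaped about $0$ and invariant under $e^{t\mathcal A}$. Weak convergence in $\mathrm H_s$ implies convergence in $\|\cdot\|_{-1}$. So, by (14), a sequence converging weakly to a point of $\mathcal O$ eventually lies in $\mathcal O$. In particular $\mathcal O$ is open.

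**Lemma 5.1.** *Let $(Z_k,Y_k)\rightharpoonup(0,Y)$ with $Y\in\mathcal O$. For large $k$, controls bounded in $L^2(0,2T_0)$ steer $(Z_k,Y_k)$ to states $(0,Y_k')$ with $Y_k'\in\mathcal O$ and $\|Y_k'-e^{2T_0\mathcal A}Y_k\|\to0$.*

*Proof.* On $[0,T_0]$ use the control, obtained from $\Lambda_0^+$, that steers $Z_k$ to zero in (4) with $f=0$. These controls tend weakly to zero. By Proposition 3.2, $\theta_k\to0$ uniformly, so $N_k\theta_k$ and $\theta_k\dot\theta_k$ tend to zero in $L^2$. Thus

$$\|Z_k(T_0)\|\to0,\qquad\|Y_k(T_0)-e^{T_0\mathcal A}Y_k\|\to0,$$

and $Y_k(T_0)\in\mathcal O$ for large $k$.

Let $\mathcal E_k(u)$ be the bending state after a further time $T_0$ with control $u$. At the initial state $(0,Y_k(T_0))$ and $u=0$, the derivative of the final bending state in $u$ is $\Lambda_{Y_k(T_0)}$. By the bounds on second derivatives, for large $k$ the map

$$Z\mapsto Z-\mathcal E_k(\Lambda_0^+Z)$$

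is $\frac34$-Lipschitz on a fixed ball about $0$. Its value at $0$ tends to zero. It therefore has a fixed point, which tends to zero. The corresponding control removes the bending, and it changes the free evolution of $Y_k(T_0)$ by $o(1)$. ∎

### 5.2 Removing arbitrary bending

**Proposition 5.2.** *Every $z\in\mathrm H$ can be steered into $\{0\}\times\mathcal O$.*

*Proof.* Let $\mathcal F$ be the set of states for which this fails, and suppose it is nonempty. It is invariant under all controls. By Proposition 3.2 and Lemma 5.1 it is weakly sequentially closed. Hence it contains states of least energy, which we call minimizers. The free flow maps minimizers to minimizers.

Let $z$ be a minimizer and $(A,B)$ an admissible pair. By Lemma 4.1, the final state of (12) lies in $\mathcal F$ for small $|\varepsilon|$. The solution of (12) is within $O(\varepsilon^2)$ of $S_tz$ in $\mathrm H$. Its energy identity therefore gives

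$$0\le\frac{\varepsilon^2}2\iint(\dot aN+\dot W\theta^2)-\varepsilon^3\iint F\dot\theta+O(\varepsilon^4),\tag{15}$$

where $N$ and $\theta$ belong to the free solution $S_tz$.

**The quadratic term can be made to vanish.** Put $J(z)=\iint(aN+W\theta^2)$, again along $S_tz$. This functional is weakly sequentially continuous and bounded on bounded sets. The first integral in (15) equals $-\frac d{dt}J(S_tz)|_{t=0}$. Applying (15) at every point of the orbit shows that $J(S_tz)$ is nonincreasing. So it converges as $t\to\infty$.

Let $z_*$ be a weak limit of $S_{t_k}z$ with $t_k\to\infty$. It is a minimizer, and $J(S_tz_*)$ is constant for every admissible pair. At $z_*$ the $\varepsilon^2$ term of (15) thus vanishes. Since $\varepsilon$ may have either sign,

$$\iint(\dot aN+\dot W\theta^2)=0,\qquad\iint F\dot\theta=0\tag{16}$$

along $S_tz_*$, for every $T$ and every admissible pair.

**The cubic term localizes.** Fix $x_0\in(0,L)$ and $t_0>L_*+L$, and let $y_0=L-x_0$. Take $A=A^-+A^+$, with $A^\pm$ supported near $t_0\pm y_0$. Take $B$ supported near $t_0+L$ and equal to $1$ on a neighbourhood of that point.

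The supports of $A$ and $B$ are disjoint. The function $A_0$ lives near the four times $t_0\pm y_0\pm L$, while $B_0$ lives near $t_0$ and $t_0+2L$. As $0<y_0<L$, the pair is admissible when the supports are small and $T$ is large. Shrinking the supports of $A^\pm$ if necessary, we have

$$F=-\tfrac14(\Gamma_0+2\Gamma_1)\cosh x\;A^-(t+x-L)\,A^+(t-x+L).$$

By (11), such products span a dense subspace of $L^2$ on a small characteristic rectangle around $(x_0,t_0)$. So (16) gives $\dot\theta=0$ for $t>L_*+L$.

For these times $N=N_\Phi$ for some $\Phi$, and $\int\theta_x^2\,dx=-\int N_\Phi\theta^2\,dx$. The time average of $N_\Phi$ is zero, so $\theta=0$. The first identity in (16), with $B=0$, and Lemma 4.2 now give $\Phi=0$. Hence $0\in\mathcal F$, which is false. ∎

### 5.3 Moving the longitudinal waves

**Proposition 5.3.** *Let $Y_0\in\mathcal O$, and let $\mathcal R$ be the set of $Y$ such that $(0,Y)$ is reachable from $(0,Y_0)$. Then $\mathcal O\subset\overline{\mathcal R}$, the closure being taken in norm.*

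*Proof.* The set $\overline{\mathcal R}$ is invariant under $e^{t\mathcal A}$ for $t\ge0$. By almost periodicity it is also invariant for $t<0$.

Suppose the claim fails. Since $\mathcal O$ is connected, it contains a boundary point of $\overline{\mathcal R}$. By Edelstein's theorem [5], the points having a nearest point in a given nonempty closed subset of a Hilbert space are dense. So there are $Y\in\overline{\mathcal R}\cap\mathcal O$ and $\Phi\ne0$ such that $Y$ is a nearest point to $Y+\Phi$. This means that

$$2\langle\Phi,Y'-Y\rangle\le\|Y'-Y\|^2\qquad\text{for all }Y'\in\overline{\mathcal R}.\tag{17}$$

Apply Lemma 4.1 at $(0,Y)$ with $B=0$. Then $F=0$, and (12) ends at

$$\big(0,\ e^{T\mathcal A}(Y+\varepsilon^2D)\big),\qquad D=\tfrac12\int_0^Te^{-t\mathcal A}\mathcal B\dot a\,dt .$$

For small $\varepsilon$ this state lies in $\{0\}\times\mathcal O$. For each $\lambda$, replace $Y$ by a point of $\mathcal R$ so close to it that $z_\lambda(T)$ changes by less than $1/\lambda$. Then apply Lemma 5.1, followed by $e^{-(T+2T_0)\mathcal A}$. We obtain points $Y_\lambda'\in\overline{\mathcal R}$ with

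$$Y_\lambda'\rightharpoonup Y+\varepsilon^2D,\qquad\limsup_\lambda\|Y_\lambda'-Y\|\le C\varepsilon^2 .$$

By (17), $2\varepsilon^2\langle\Phi,D\rangle\le C^2\varepsilon^4$. Letting $\varepsilon\to0$ gives $\iint N_\Phi\dot a\le0$ for all $A\in C_c^\infty(L_*,\infty)$. This contradicts Lemma 4.2. ∎

Thus every finite-energy state can be steered to some $(0,Y)$ with $Y\in\mathcal O$ and $\|Y\|$ as small as we wish. The norm $\|Y\|_{\mathcal D}$ need not be small, and the local result below allows for this.

## 6. Exact controllability

For loops $\theta,\psi$ define the symmetric form

$$Q(\theta,\psi)=\tfrac12\int_{\mathbb R}e^{-t\mathcal A}\mathcal B\,\partial_t(\theta\psi)\,dt .$$

It takes values in $\mathcal D$ by (10), and it vanishes when the time supports are disjoint. Delaying both loops by $t$ multiplies it by $e^{-t\mathcal A}$.

**Lemma 6.1.** *There are a smooth loop $\bar\theta$ and a bounded interval $I$ such that $Q(\bar\theta,\bar\theta)=0$ and $P\mapsto Q(\bar\theta,\Theta[P])$ maps $H_0^1(I)$ onto $\mathcal D$.*

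*Proof.* **Step 1: the leading part is a boundary term.** Let $\bar\theta$ be a smooth loop and $\varphi=\bar\theta(L,\cdot)$. For $\Phi\in\mathcal D$, let $(\sigma_j,\nu_j)_j=e^{t\mathcal A}\Phi$. The longitudinal equations give

$$\dot N_\Phi=X_sH_s,\qquad H_s=\sum_jb_j\frac{c_j\nu_j+c_j^2s\sigma_j}{1-c_j^2s^2}\qquad(s=0,\pm1).$$

The traces of $H_0$ and of $H_{\pm1}$ at $L$ are, respectively,

$$h_0=\sum_jb_jc_j\nu_j(L,\cdot),\qquad h_1=\sum_j\frac{b_jc_j}{1-c_j^2}\nu_j(L,\cdot).$$

Put $r_s=\partial_t(\bar\theta\,\Theta_s[P])$. It has compact time support and vanishes at $x=0$. Integration by parts gives

$$-2\langle\mathcal AQ(\bar\theta,\Theta[P]),\Phi\rangle=\sum_s\int(r_sH_s)(L,t)\,dt-\sum_s\iint H_sX_sr_s .$$

By (6), $X_sr_s$ and $X_s^2r_s$ are bounded in $C([0,L];L^2_t)$ by $C\|P\|_{H^1}$. So $X_sr_s\in\mathcal L_s$, and (9) bounds the last sum by $C\|P\|_{H^1}\|\Phi\|_{-1}$. Again by (6), $r_s(L,\cdot)$ differs from $\varphi\,\Theta_s^0[\dot P](L,\cdot)$ by at most $C\|P\|_{L^2}$ in $L^2$. Therefore

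$$-2\langle\mathcal AQ(\bar\theta,\Theta[P]),\Phi\rangle=\int_I\dot P\,\mathcal S_\varphi\Phi\,dt+O\big(\|P\|_{L^2}\|\Phi\|+\|P\|_{H^1}\|\Phi\|_{-1}\big),\tag{18}$$

where

$$\mathcal S_\varphi\Phi(t)=2(\varphi h_1)(t)-\cosh L\,\big[(\varphi h_0)(t-L)+(\varphi h_0)(t+L)\big].$$

The remainder in (18) defines a compact operator from $H_0^1(I)$ to $\mathrm H_s$.

**Step 2: finite codimension.** Choose a continuous function $\varphi_*$ supported in finitely many intervals of length $L/2$, more than $3L$ apart. Arrange that $\{\varphi_*=1\}$ meets every residue class modulo each $T_j$. Let $I$ contain $\operatorname{supp}\varphi_*+[-L,L]$.

The three terms of $\mathcal S_{\varphi_*}\Phi$ have disjoint supports. Since $b_j\neq0$ and the speeds are distinct, $(h_0,h_1)$ determines the traces $\nu_j(L,\cdot)$ linearly. Each $\nu_j(L,\cdot)^2$ is $T_j$-periodic, with integral over a period proportional to the energy of the $j$-th wave. Thus

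$$\|\mathcal S_{\varphi_*}\Phi\|^2_{L^2(I)}\ge c\sum_j\int\varphi_*^2\,\nu_j(L,t)^2dt\ge c'\|\Phi\|^2 .$$

The lower bound persists for all $\varphi$ uniformly close to $\varphi_*$ on $\bar I+[-L,L]$.

Some such $\varphi$ is the trace of a smooth loop. Indeed, if a compactly supported measure $m$ annihilates all these traces, then $\hat m(-\tau)U(L,\tau)\equiv0$. Both factors are entire and $U(L,\cdot)\not\equiv0$ by (6), so $m=0$. The Hahn–Banach theorem gives the required density.

For this $\bar\theta$, the operator $\mathcal S_\varphi^*$ is onto. The derivatives $\dot P$ form a closed subspace of codimension one in $L^2(I)$. Having a closed range of finite codimension is stable under compact perturbations. By (18), the range of $P\mapsto Q(\bar\theta,\Theta[P])$ is therefore closed and of finite codimension in $\mathcal D$.

**Step 3: surjectivity.** Let $0\ne\Phi\in\mathcal D'$ annihilate this range. We claim that for every $t_1$ there is a smooth loop $\psi$, supported in $t>t_1$, with $\langle Q(\psi,\psi),\Phi\rangle\neq0$.

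Otherwise, by translation, these values $Q(\psi,\psi)$ are annihilated by $e^{t\mathcal A}\Phi$ for all $t\ge0$. They are then annihilated by

$$\Psi=(1-\mathcal A)^{-2}\Phi=\int_0^\infty te^{-t}e^{t\mathcal A}\Phi\,dt\in\mathcal D ,$$

so that $\iint\psi^2\dot N_\Psi=0$. Take $\psi=\Theta[A\cos\lambda t]$, with $A$ supported at late times. Since $\psi^2\rightharpoonup a$, Lemma 4.2 gives $\Psi=0$, a contradiction.

Choose $t_1$ later than the supports of $\bar\theta$ and of all loops $\Theta[P]$ with $P\in H^1_0(I)$. Replace $\bar\theta$ by $\bar\theta+\psi$, and enlarge $I$. The new range contains the old one and $Q(\psi,\psi)$, so the codimension drops. After finitely many steps the map is onto.

**Step 4: cancellation.** Add to $\bar\theta$ a copy of itself delayed by a large odd multiple of $T_1$. The copy meets neither $\bar\theta$ nor the loops $\Theta[P]$, so surjectivity is kept. Since $e^{T_1\mathcal A}=-1$ on the first wave, the first component of $Q(\bar\theta,\bar\theta)$ becomes zero. If $n=2$, repeat the operation with $T_2$. ∎

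**Proposition 6.2.** *There are $T_*,r,C>0$ with the following property. If*
$$0<\varepsilon\le r,\qquad\|Z_0\|\le r\varepsilon,\qquad\|Y_0\|\le r,\qquad\|D\|_{\mathcal D}\le r\varepsilon^2,$$
*then a control with $\|u\|_{L^2(0,T_*)}\le C\varepsilon$ steers $(Z_0,Y_0)$ to $\big(0,e^{T_*\mathcal A}(Y_0+D)\big)$.*

*Proof.* Translate the loops of Lemma 6.1 into an interval $(0,T_*)$ with $T_*\ge T_0$. Let $\bar u$ be the control of $\bar\theta$. Substitute $Z=\varepsilon\tilde Z$ and $u=\varepsilon\tilde u$ in (3). The bending equations are unchanged, and the longitudinal source acquires the factor $\varepsilon^2$. By (10), the map

$$(\varepsilon,\tilde Z_0,Y_0,\tilde u)\longmapsto\big(\tilde Z(T_*),\ \mathcal Q_{T_*}(\tilde\theta,\tilde\theta)\big)$$

is smooth from a neighbourhood of $(0,0,0,\bar u)$ in $\mathbb R\times\mathrm H_b\times\mathrm H_s\times L^2$ to $\mathrm H_b\times\mathcal D$. It vanishes at that point.

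Its derivative in $\tilde u$ there is onto. The first component is onto by Lemma 3.1. On the controls $u[P]$, the first component is zero and the second is $2Q(\bar\theta,\Theta[P])$, which covers $\mathcal D$.

By the implicit function theorem, the map takes the value $(0,\varepsilon^{-2}D)$ at some $\tilde u$ near $\bar u$, provided $r$ is small. Formula (8) finishes the proof. ∎

*Proof of Theorem 2.2.* For nonzero data, apply Proposition 6.2 with $D=-Y_0$ and $\varepsilon=\|Z_0\|/r+(\|Y_0\|_{\mathcal D}/r)^{1/2}$.

Conversely, suppose that $u$ steers $(0,Y_0)$ to rest in a given time, with $\|u\|,\|Y_0\|\le1$. Then $[\![\theta]\!]\le C\|u\|$ by Gronwall's lemma. By (8) and (10), $\|Y_0\|_{\mathcal D}\le C\|u\|^2$. ∎

*Proof of Theorem 2.1.* Part 2 was proved in Section 3.

For part 1, first let $Y\in\mathcal D$ with $\|Y\|\le r$, and choose a positive integer $K\ge r^{-3}\|Y\|_{\mathcal D}$. Proposition 6.2, with $\varepsilon=r$, leads successively through the states

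$$\big(0,\ (1-i/K)\,e^{iT_*\mathcal A}Y\big),\qquad i=0,1,\dots,K,$$

where $i$ is the step number. So $(0,Y)$ reaches rest in time $KT_*$.

Next we show that every bounded subset of $\mathrm X$ reaches rest in bounded time. Otherwise there is a sequence $z_k\rightharpoonup z$ in $\mathrm X$ such that $z_k$ cannot reach rest by time $k$. By Propositions 5.2 and 5.3, some control steers $z$ to a state $(0,Y)$ with $Y\in\mathcal O$ and $\|Y\|<r$.

The same control steers $z_k$ to states $(Z_k,Y_k)\rightharpoonup(0,Y)$. By (8) and (10), $Y_k$ is bounded in $\mathcal D$, so $Y_k\to Y$ in $\mathrm H_s$. For large $k$, Lemma 5.1 then leads to $(0,Y_k')$, with $\|Y_k'\|<r$ and $Y_k'$ bounded in $\mathcal D$. These states reach rest in a bounded number of steps, a contradiction.

By time reversal, every state of a bounded subset of $\mathrm X$ is reached from rest in bounded time. Waiting at rest in between proves part 1.

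For part 3, choose $z_1'\in\mathrm X$ close to $z_1$, and a control steering $0$ to $z_1'$. By Section 5, we can first steer $z_0$ arbitrarily close to $0$ and then apply this control. By continuity, the final state is close to $z_1$. Finally, approximate the whole impulse $u$ in $L^2$ by a function in $C_c^\infty(0,T)$, and take $g=\dot u$. ∎

## 7. Discussion and Conclusion

Under (A) and for $L\notin\Sigma$, one transverse force controls the bending, the stretching and, in the fully dynamic model, the electromagnetic waves of a short-circuited piezoelectric cantilever. The set reachable from rest is exactly $\mathrm X$. In the linearized models it is only $\mathrm H_b\times\{0\}$. The price of acting through the nonlinearity is the square root in Theorem 2.2.

The piezoelectric coupling is essential to the proof. It separates the flexural speed from the longitudinal speeds, which gives both the smoothing estimate (10) and the correctors (13). The purely elastic beam, with $\gamma=0$, has equal speeds and is not covered.

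The controls here are open-loop, and the argument gives no explicit bound on $T_R$. We do not know whether the excluded speeds and lengths are true exceptions. The global decay under the $\mathcal B^*$-type feedback proposed in [15], and the Mindlin–Timoshenko and three-layer models of that paper, are not treated here.
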